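# How Much Magic Does Learning from Quantum Data Need? Lifting Query Complexity to T Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Fault-tolerant training of a quantum neural network (QNN) is usually priced as the cost of one compiled circuit times the number of executions. That product is not a lower bound. A learner could reuse catalysts, measure samples jointly, or replace magic states with Clifford measurements on extra data. We prove a lifting theorem that covers all such strategies. We encode a bit in $6m$ qubits so that $O(m)$ T gates read it. Every adaptive Clifford protocol that injects $t$ qubits in arbitrary states and acts on $k\le 2^{m/16}$ encoded bits is simulated exactly by a classical decision tree making $O((t+1)/m)$ expected queries. For large $m$, the T count of any Boolean function of these bits is therefore $\Theta(m)$ times its randomized query complexity.

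We apply this to QNNs with $N$ rotations, $P\le cN$ of them trainable, and a loss that is linear in an unknown input state. For $\Delta\le1/(400P)$, we give such a QNN on $\Theta(N)$ qubits for which finding any $\Delta$-stationary point takes $\Omega(NP/\Delta^2)$ T gates, unless the learner oversamples by a factor exponential in $N$. No complexity assumption is used. Conversely, once $\Delta$ is inverse-polynomially small in $P$ and $\log N$, $O(NP/\Delta^2)$ T gates suffice to estimate the gradient of any QNN in this model. They also suffice to train it inside a well-conditioned basin. In this regime the worst-case T cost of both tasks is $\Theta(NP/\Delta^2)$.

## 1 Introduction

On a fault-tolerant (FT) machine, each T gate consumes a distilled magic state, and training a QNN consumes very many of them. Anonymous (2027) ask how few suffice to reach a gradient norm of $\Delta$. They prove that gate-by-gate synthesis under a gradient-bias budget costs $\Theta(\log(1/\Delta))$ T gates per rotation, and that mixing halves the leading coefficient. Their lower bounds concern particular ways of compiling parameter-shift descent. How much magic the learning problem itself requires remains open.

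The difficulty is that a learner does not have to run the circuit. It only has to output good parameters. It may process all samples together, keep a catalyst throughout training, or spend a few T gates to discover Clifford measurements that do the rest. A lower bound for one execution rules out none of this. Our first research question (RQ) is therefore about amortization. **RQ1**: Can one supply of magic states be shared among many samples?

The question needs quantum data. With classical inputs and no time limit, a learner can simulate the network and use no magic at all. With unknown input states, an unconditional answer is possible. **RQ2**: How many magic states does every learner need to reach stationarity? A lower bound identifies the right cost only if some algorithm meets it. **RQ3**: Can that cost be attained for general circuits?

Our contributions are as follows:

1. **From queries to magic.** We give an encoding for which T count equals block size times *classical* query complexity, up to constants (Theorem 1, Corollary 1). It tolerates exponentially many blocks, collective measurements, feed-forward, and arbitrary catalysts.

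2. **From samples to training cost.** For $P\le cN$ and $\Delta\le 1/(400P)$, we construct a QNN on which any learner using $K$ copies and $t$ magic qubits needs $t+8K2^{-cN}\ge cNP/\Delta^2$ (Theorem 2).

3. **A matching algorithm.** For sufficiently small $\Delta$, one collective measurement estimates the whole gradient with $O(NP/\Delta^2)$ T gates. Training in a well-conditioned basin has the same total cost (Theorem 3). The standard worst-case budget for a single parameter-shift gradient is larger by a factor $P\log(1/\Delta)$.

## 2 Related Work

**A. Synthesis and its lower bounds:** One rotation costs $O(\log(1/\epsilon))$ T gates at accuracy $\epsilon$ (Ross & Selinger, 2016). Many copies of one rotation cost $O(1)$ each by Hamming-weight phasing (Gidney, 2018; Gosset et al., 2024). Zhang et al. (2026) obtain constant overhead for arbitrary circuits at inverse-polynomial error. Known lower bounds mostly concern a prescribed state or gate (Beverland et al., 2020). Gosset et al. (2025) use parity decision trees for this purpose. Such bounds do not apply to a learner that returns only a classical answer.

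**B. Hiding data from stabilizer operations:** Zhu et al. (2024) show limits on stabilizer discrimination in odd dimensions. Kwon (2025) constructs orthogonal qubit stabilizer states that stabilizer operations cannot perfectly distinguish, and amplifies the gap by taking parities. Our encoding uses both ideas. The closest quantitative result is arXiv:2612.20382, which gives one pair of magic-free states whose discrimination needs $\Theta(n)$ T gates for a size parameter $n$. Its lower bound multiplies an exponentially small advantage by the robustness of the resource. That estimate becomes vacuous once the budget suffices to read one sample, whereas training reads many.

**C. Lifting and gradient estimation:** Lifting theorems transfer query lower bounds to stronger models, including communication protocols (Göös et al., 2017) and parity decision trees (Chattopadhyay et al., 2023). For gradients at entrywise error $\epsilon$, Abbas et al. (2023) obtain backpropagation-like quantum cost with $\epsilon^{-4}$ dependence and exponential classical work. Polynomial-time shadow tomography uses $O(\epsilon^{-2}\log^5P)$ copies (arXiv:2612.32995). Our estimator follows the phase-kickback method of Jordan (2005) and Huggins et al. (2022). Its pointer widths follow Gaussian estimation theory, in which incompatibility of observables costs only a constant factor (Tsang et al., 2020).

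**Positioning:** To our knowledge, Theorem 1 is the first lifting theorem from randomized query complexity to the magic cost of adaptive protocols. It extends the single-bit bounds in **B** to arbitrary tasks on exponentially many bits. The upper bound combines known ideas from **A** and **C**, with an analysis that loses no logarithmic factor at small $\Delta$.

## 3 Model and Method

**Protocols:** A protocol uses Clifford gates, $|0\rangle$ ancillas, Pauli measurements, and unrestricted classical computation and feed-forward. It runs for a bounded number of steps and returns a classical output. At any time it may *inject* a register in an arbitrary state. This state may depend on earlier outcomes, but not otherwise on the input.

The *magic cost* $t$ is the worst-case total number of injected qubits. A T gate costs one. A catalyst is charged once, however often it is reused. Our lower bounds hold for magic cost, and our upper bounds inject only T states.

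**QNN tasks:** A circuit $U(\theta)$ consists of Clifford gates and at most $N$ Pauli rotations $e^{-i\varphi Q/2}$. The parameters $\theta_1,\dots,\theta_P$ are each the angle of one rotation. The other angles are fixed and known. For a Pauli observable $O$, set
$$O_\theta=U(\theta)^\dagger OU(\theta),\qquad L(\theta)=\operatorname{Tr}(\rho\, O_\theta).$$
The learner knows the circuit and receives copies of the unknown state $\rho$, which may include classical features and labels. We consider two tasks.

- *Gradient estimation* asks, at a given $\theta$, for $\hat g$ with $\|\hat g-\nabla L(\theta)\|\le\Delta$.
- *Training* asks for any $\theta$ with $\|\nabla L(\theta)\|\le\Delta$.

An instance is *$\kappa$-conditioned* if the learner is given $\ell>0$ and a ball that contains a stationary point and on which $(\ell/\kappa)I\preceq\nabla^2L\preceq\ell I$.

**The encoding:** Identify $\mathbb F_4=\{0,1,\omega,\omega^2\}$ linearly with two-bit strings. Let $\nu(a)=1$ for $a\neq0$ and $\nu(0)=0$. A *gadget* has six qubits: one flag, four key qubits, and one tag. For a key $x=(x_1,x_2)\in\mathbb F_4^2$, define
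$$E_x=\big(|0,x\rangle\langle0,x|+|1,\omega x\rangle\langle1,\omega x|\big)\otimes I,$$
$$R_x=X\otimes X^{\omega^2x}\otimes Q(x),\qquad Q(x)=i^{\nu(x_1)\nu(x_2)}X^{\nu(x_1)}Z^{\nu(x_2)}.$$
The projectors $E_x$ sum to the identity. Since $1+\omega^2=\omega$, the Hermitian Pauli $R_x$ exchanges the two flag-and-key states in $E_x$. Hence $\gamma=\sum_xE_xR_x$ is a traceless Hermitian unitary.

A *block* consists of $m$ gadgets. For $x\in\mathbb F_4^{2m}$, let $E_x$ and $R_x$ denote the tensor products over gadgets. We encode $b\in\{\pm1\}$ as
$$\tau_b=\frac{I+b\,\gamma^{\otimes m}}{64^m}=\mathbb E_x\,\tau_{b,x},\qquad \tau_{b,x}=\frac{E_x(I+bR_x)}{4^m},\tag{1}$$
with $x$ uniform. Each $\tau_{b,x}$ is a normalized stabilizer projector, so encoding needs no magic. For $b\in\{\pm1\}^k$, write $\tau_b=\bigotimes_j\tau_{b_j}$.

**Reading a block:** Controlled on the flag, multiply the key register by $\omega^{-1}$ and apply $Q$ of its contents to the tag. This takes a constant number of Toffoli, controlled-$S$, and Clifford gates, and it conjugates $\gamma$ to $X$ on the flag. The product of the $m$ flag measurements is $b$. Reading a block thus costs $O(m)$ T gates.

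The encoding sets two requirements against each other. To measure the right tag Pauli, a protocol needs information about the key. A Pauli measurement that reveals a key parity is likely to anticommute with $R_x$, which erases $b$.

## 4 Theoretical Analysis

### A. From magic cost to query complexity *(answers RQ1)*

Every protocol is a mixture of *Pauli trees*, which adaptively measure commuting Paulis on the input and the $t$ injected qubits (Appendix B.1). A node $v$ carries the signed group $\mathcal L_v$ generated by the outcomes so far.

Call a Pauli on the input *plain* if it is a product of $Z$ operators on flags and key qubits. Given keys $x=(x^1,\dots,x^k)$, call $S\subseteq[k]$ *exposed* at $v$ if some element of $\mathcal L_v$ acts on the input, up to phase, as a plain Pauli times $\prod_{j\in S}R_{x^j}$. Its action on the injected qubits is unrestricted. Let $J_v(x)$ be the union of the exposed sets.

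***Lemma* 1** (Only exposed bits matter). *Given the keys, the probability of reaching $v$ depends on $b$ only through the bits in $J_v(x)$ (Proof: Appendix B.2).*

Let $\Pr_0$ denote the *reference experiment*. In it the keys are uniform, block $j$ is $\tau_{0,x^j}=E_{x^j}/4^m$, and all injected qubits are maximally mixed.

***Lemma* 2** (Exposure is rare). *For every Pauli tree and every nonempty $S\subseteq[k]$,*
$$\Pr\nolimits_0[S\text{ is exposed at the leaf}]\le2^{\,1+t/2-m|S|/8}$$
*(Proof: Appendix B.3).*

***Theorem* 1** (Lifting). *For every protocol of magic cost $t$ on $k$ blocks, there is a randomized decision tree whose output on each $b\in\{\pm1\}^k$ has exactly the distribution of the protocol's output on $\tau_b$. For every $b$, its number of queries $q$ satisfies*
$$\mathbb E\,2^{mq/32}\le 2^{\,3t/2+12k2^{-m/16}},\qquad \mathbb E\,q\le\frac{48}{m}\Big(t+8k2^{-m/16}\Big)\tag{2}$$
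*(Proof: Appendix B.4).*

For a relation $F$ between strings $b$ and outputs, let $\mathsf R_\epsilon(F)$ be its randomized query complexity at error $\epsilon$. Let $\mathsf T_\epsilon(F)$ be the least T count of a protocol that solves $F$ at error $\epsilon$ given $\tau_b$.

***Corollary* 1** (T count equals block size times queries). *If $k\le2^{m/16}$ and $0<\eta<1$, then $\mathsf T_\epsilon(F)=O(m\,\mathsf R_\epsilon(F))$ and*
$$48\,\mathsf T_\epsilon(F)\ge m\,\mathsf R_{\epsilon+\eta}(F)-384-32\log(1/\eta).$$
*In particular, once $m$ exceeds an absolute constant, $\mathsf T_{1/3}(F)=\Theta(m\,\mathsf R_{1/3}(F))$ for every partial Boolean function $F$ on $k\le 2^{m/16}$ bits (Proof: Appendix B.4).*

The query measure is classical even though the protocol holds every block coherently. For example, the OR of $k$ encoded bits needs $\Omega(mk)$ T gates, so Grover search saves no magic here.

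**Answer to RQ1:** *for this encoding and at most $2^{m/16}$ blocks, joint processing saves at most a constant factor over reading the needed blocks one at a time.*

### B. The cost of stationarity *(answers RQ2)*

***Theorem* 2** (Magic–sample tradeoff). *There is an absolute constant $c>0$ with the following property. For all $1\le P\le cN$ and $0<\Delta\le1/(400P)$, there are a QNN on $\Theta(N)$ qubits and a family of $2$-conditioned instances. Any protocol that trains each instance with probability at least $3/5$, using $K$ copies and magic cost $t$, satisfies*
$$t+8K\,2^{-cN}\ \ge\ c\,\frac{NP}{\Delta^2}.\tag{3}$$
*The same bound holds for gradient estimation at $\theta=0$ (Proof: Appendix B.5).*

The learner may return a stationary point anywhere in $\mathbb R^P$. Some dependence on $K$ is unavoidable, since Pauli tomography learns $\rho$ without magic.

By Markov's inequality, (3) also holds up to constants for the expected magic cost of a learner that succeeds with probability $2/3$. Gate teleportation applies an arbitrary rotation with at most two injected qubits in expectation. The bound therefore applies even to a machine with perfect continuous-angle rotations, with $t$ counting those rotations.

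**Answer to RQ2:** *in the worst case, $\Omega(NP/\Delta^2)$, unless the learner takes exponentially more than $P/\Delta^2$ copies.*

### C. Attaining the bound *(answers RQ3)*

***Theorem* 3** (Gradient and training cost). *For every QNN of Section 3 and $0<\Delta\le1/2$, the following tasks can be solved with probability at least $2/3$, using $K$ copies and $O(NK)$ T gates.*

- *(a) Gradient estimation, with $K=O(P/\Delta^2+P^6+\log^3N)$.*
- *(b) Training of $\kappa$-conditioned instances, for fixed $\kappa\ge2$, with $K=O\big(P/\Delta^2+(P^6+\log^3N)\log^2(P/\Delta)\big)$.*

*(Proof: Appendices B.6 and B.7.)*

***Corollary* 2** (Optimal T cost). *Fix $\kappa\ge2$. Let $N$ be sufficiently large, $1\le P\le cN$, and $\Delta\le(P+\log N)^{-3}/400$. Allow up to $2^{cN}P/\Delta^2$ copies. Then gradient estimation and $\kappa$-conditioned training both have worst-case T count $\Theta(NP/\Delta^2)$ (Proof: Appendix B.7).*

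**Answer to RQ3:** *yes at small $\Delta$, for gradients and for well-conditioned training. Convergence raises the number of copies, while the T cost per rotation per copy stays bounded.*

## 5 Limitations and Conclusion

**Limitations:** Our model uses quantum data and a linear loss, whereas Anonymous (2027) train a squared loss on classical data. We do not contradict their bounds for gate-by-gate synthesis. Our hard instance is engineered and has width proportional to $N$, so we do not determine the cost for narrow, deep circuits or typical datasets. The upper bound holds all copies of a batch in quantum memory. It is tight only at small $\Delta$, and its training guarantee does not cover general nonconvex landscapes. Constants are not optimized.

**Conclusion:** Magic cost can be bounded from below for a learning task, independently of how the task is compiled. For our encoding, classical query lower bounds become T-count lower bounds. In the regime of Corollary 2, this fixes the cost of training at a constant number of magic states per rotation for each of the $\Theta(P/\Delta^2)$ copies that the algorithm uses.

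## References

Abbas, King, Huang, Huggins, Movassagh, Gilboa, and McClean. On quantum backpropagation, information reuse, and cheating measurement collapse. arXiv:2305.13362, 2023.

Anonymous. How much fault tolerance does a QNN need? Rethinking precision through convergence analysis. Under review at ICLR, 2027.

Beverland, Campbell, Howard, and Kliuchnikov. Lower bounds on the non-Clifford resources for quantum computations. *Quantum Sci. Technol.*, 5:035009, 2020.

Bravyi, Smith, and Smolin. Trading classical and quantum computational resources. *Phys. Rev. X*, 6:021043, 2016.

Chattopadhyay, Mande, Sanyal, and Sherif. Lifting to parity decision trees via stifling. *ITCS*, 2023.

*Exponential gaps and adaptivity–magic tradeoffs in distinguishing magic-free states.* arXiv:2612.20382, 2026.

Gidney. Halving the cost of quantum addition. *Quantum*, 2:74, 2018.

Göös, Pitassi, and Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

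Gosset, Kothari, and Wu. Quantum state preparation with optimal T-count. arXiv:2411.04790, 2024.

Gosset, Kothari, and Zhang. Multi-qubit Toffoli with exponentially fewer T gates. arXiv preprint, 2025.

Huggins, Wan, McClean, O'Brien, Wiebe, and Babbush. Nearly optimal quantum algorithm for estimating multiple expectation values. *Phys. Rev. Lett.*, 129:240501, 2022.

Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 95:050501, 2005.

Kwon. Testing nonstabilizerness only with stabilizer states. arXiv:2509.25790, 2025.

Ross and Selinger. Optimal ancilla-free Clifford+T approximation of z-rotations. *Quantum Inf. Comput.*, 16:901–953, 2016.

*The One and the Many: Polynomial-time shadow tomography.* arXiv:2612.32995, 2026.

Tsang, Albarelli, and Datta. Quantum semiparametric estimation. *Phys. Rev. X*, 10:031023, 2020.

Yoganathan, Jozsa, and Strelchuk. Quantum advantage of unitary Clifford circuits with magic state inputs. *Proc. R. Soc. A*, 475:20180427, 2019.

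Zhang, Tan, Kothari, Gosset, and Gidney. Quantum circuit compilation with constant overhead. arXiv:2609.39092, 2026.

Zhu, Liu, Zhu, and Wang. Limitations of classically-simulable measurements for quantum state discrimination. arXiv:2310.11323, 2024.

## Appendix

## A Notation

Logarithms are base two, and relative entropies are in nats. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for operators. The norm $\|\cdot\|_1$ is the $\ell_1$ norm or the trace norm, and $\|\cdot\|_F$ is the Frobenius norm. The *X-part* of a Pauli proportional to $X^aZ^{a'}$ is the string $a$.

## B Proofs for Section 4

### B.1 Pauli trees

The following normal form is due to Bravyi et al. (2016) and Yoganathan et al. (2019). We include the argument to cover adaptive injection.

***Lemma* 3** (Normal form). *A protocol of magic cost $t$ is an input-independent mixture of trees, with outputs at the leaves, that have the following properties.*

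- *Each node $v$ has a stabilizer group $\mathcal L_v$ on the input and $t$ further qubits. The group at the root is trivial.*
- *The two children of $v$ adjoin $g$ and $-g$, for a Pauli $g\notin\pm\mathcal L_v$ that commutes with $\mathcal L_v$.*
- *There are $t$-qubit states $\sigma_v$ such that input $\rho$ reaches $v$ with probability $\operatorname{Tr}[\Pi_v(\rho\otimes\sigma_v)]$, where $\Pi_v=|\mathcal L_v|^{-1}\sum_{g\in\mathcal L_v}g$.*

*Proof.* Treat all qubits as present from the start, with injected qubits untouched until their injection. Begin a list of known stabilizers with the $Z$ operators of the $|0\rangle$ ancillas. Move every Clifford gate past later measurements, leaving an adaptive sequence of Pauli measurements.

Suppose the next Pauli $g$ anticommutes with a listed stabilizer $h$. Its outcome $s$ is then a fair coin, and the measurement acts as the Clifford unitary $(h+sg)/\sqrt2$. Toss the coin classically and move this Clifford past later measurements.

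Otherwise $g$ commutes with the list, and its $Z$ factors on the ancillas can be removed. Either its outcome is already known, or it becomes a new node and joins the list.

Fixing all coins gives a tree. Along the path to $v$, the injected states are determined, and each measured Pauli is trivial on qubits not yet injected. Take $\sigma_v$ to be the product of the states injected before the last measurement, with the remaining qubits maximally mixed. □

### B.2 Proof of Lemma 1

Fix a tree and the keys. By (1), the probability of reaching $v$ is the multilinear polynomial
$$p(v\mid b,x)=4^{-mk}\sum_{S\subseteq[k]}\Big(\prod_{j\in S}b_j\Big)\operatorname{Tr}\Big[\Pi_v\Big(\prod_{j\le k}E_{x^j}\prod_{j\in S}R_{x^j}\otimes\sigma_v\Big)\Big].\tag{4}$$
Each $E_{x^j}$ is diagonal on flags and keys and trivial on tags. It is therefore a linear combination of plain Paulis. By orthogonality of Paulis, the coefficient of $S$ vanishes unless $S$ is exposed. □

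### B.3 Proof of Lemma 2

**Question (RQ1).** Why can a protocol not expose many blocks at once?

**Answer.** If it learns many key parities, one of them is very likely to anticommute with the required Pauli. If it learns few, its commuting measurements are very unlikely to include the right tag.

*Step 1: the reference experiment is a parity decision tree.* Let $r=m|S|$ be the number of gadgets in $S$. In the reference experiment, a gadget with key $x$ has a uniform flag $f$, key register $|\omega^fx\rangle$, and a maximally mixed tag. Condition on all flags and on the keys outside $S$.

The contents $y\in\mathbb F_4^{2r}$ of the key registers in $S$ are then uniform. On those registers, the X-part of $\prod_{j\in S}R_{x^j}$ equals $Dy$. Here $D$ multiplies each gadget's register by $\omega^2$ if its flag is $0$, and by $\omega$ if its flag is $1$. In either case,
$$D^2+D+I=0.\tag{5}$$

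Let $\mathcal Z_v\subseteq\mathcal L_v$ be the subgroup of elements that are plain on the input and trivial on the injected qubits. All other elements have expectation zero given $y$. Each $g\in\mathcal Z_v$ has value $\pm(-1)^{u_g(y)}$ for an $\mathbb F_2$-linear functional $u_g$. Therefore
$$\Pr\nolimits_0[v\mid y]=\frac{|\mathcal Z_v|}{|\mathcal L_v|}\,\mathbf 1[\text{every }g\in\mathcal Z_v\text{ has value }+1].\tag{6}$$

At each step, either $\mathcal Z_v$ is unchanged and the outcome is a fair coin, or it gains one generator $g$ and the outcome reveals $u_g(y)$. Let $\mathcal U_v=\{u_g:g\in\mathcal Z_v\}$, and call a step a *parity query* if this space grows. Set $h=\lceil r/4\rceil$.

*Step 2: leaves with at least $h$ parity queries.* An element that exposes $S$ commutes with every $g\in\mathcal Z_v$. This forces
$$u_g(Dy)=\beta_g,\tag{7}$$
where $\beta_g$ is the parity of the number of $Z$ factors of $g$ on the flags of $S$. Both $u_g$ and $\beta_g$ are fixed before the query is answered.

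Consider an observer who is told both $u(y)$ and $u(Dy)$ after each parity query $u$. Let $\mathcal Y$ be the span of the functionals revealed so far. By (5), $\mathcal Y$ is closed under $u\mapsto uD$. Given the observer's information, $y$ is uniform subject to the known values of the functionals in $\mathcal Y$.

Call a query *fresh* if $u\notin\mathcal Y$. Then $uD\notin\mathcal Y$ as well, because $u=uD+(uD)D$. A fresh query thus satisfies (7) with conditional probability exactly $1/2$.

Only fresh queries enlarge $\mathcal Y$, and each adds at most two dimensions. The first $h$ queries are linearly independent and all lie in $\mathcal Y$ afterwards, so at least $h/2$ of them are fresh. Hence
$$\Pr\nolimits_0[S\text{ exposed and }\dim\mathcal U_v\ge h]\le2^{-h/2}\le2^{-r/8}.\tag{8}$$

*Step 3: each leaf exposes few keys.* Fix a leaf $v$. Define the *signature* of a Pauli to be its X-part on the key registers of $S$, together with its X- and Z-parts on the tags of $S$. This is a linear map into $\mathbb F_2^{6r}$.

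Let $\mathcal M\subseteq\mathcal L_v$ consist of the elements that are plain on all blocks outside $S$ and have zero X-part on the flags of $S$. Any two of them commute on those blocks and flags. Their restrictions to the other $5r+t$ qubits must therefore commute too. Commuting Paulis on $5r+t$ qubits span at most $5r+t$ dimensions, so the signatures of $\mathcal M$ span at most $5r+t$ dimensions.

An element exposing $S$ is plain outside $S$ and has X-part $1$ on every flag of $S$. The elements with these two properties form one coset of $\mathcal M$, if any exist. Write the keys in $S$ as $(x_1,\dots,x_{2r})\in\mathbb F_4^{2r}$. Exposure then requires the signature
$$\big(\omega^2x_i,\ \nu(x_i)\big)_{i\le2r}\in(\mathbb F_2^3)^{2r}\tag{9}$$
to lie in an affine subspace of codimension at least $r-t$. This subspace is determined by $v$ and $S$.

For uniform keys, the triples in (9) are independent. Each is uniform on the origin and the three points $(a,1)$ with $a\neq0$. Those three points are distinct and sum to $(0,1)\ne0$, so the four points are affinely independent. An affine subspace of codimension $d$ in $\mathbb F_2^3$ thus has probability at most $(4-d)/4\le(3/4)^d$.

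Reveal the triples in order. By Gaussian elimination, the $i$th triple must lie in an affine subspace whose codimension $d_i$ does not depend on the earlier values, and $\sum_id_i\ge r-t$. So uniform keys are exposed by $v$ with probability at most
$$(3/4)^{r-t}\le2^{t/2-3r/8}.$$

*Step 4: leaves with fewer than $h$ parity queries.* By (6), conditioning on such a leaf increases the probability of any key by a factor at most $2^{h-1}\le2^{r/4}$. These leaves therefore contribute at most $2^{t/2-r/8}$. Adding (8) proves the lemma. □

### B.4 Proofs of Theorem 1 and Corollary 1

*The simulator.* Sample a Pauli tree and uniform keys $x$, and walk down the tree. The two children of a node $v$ have the same group up to signs, so they have the same set $J$. This set contains $J_v(x)$.

Query the bits in $J$ that are not yet known. By Lemma 1, they determine $p(v'\mid b,x)/p(v\mid b,x)$ for each child $v'$. Move to $v'$ with that probability. By (1), the final leaf has exactly the protocol's distribution, and $q=|J_v(x)|$ at that leaf.

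*Comparison with the reference experiment.* In (4), setting $b_j=0$ for $j\notin J_v(x)$ changes nothing. We also have $\tau_{\pm1,x}\preceq2\tau_{0,x}$ and $\sigma_v\preceq I$. Hence
$$p(v\mid b,x)\le2^{\,t+|J_v(x)|}\,\Pr\nolimits_0[v\mid x].\tag{10}$$

*Counting queries.* Multiplying group elements shows that exposed sets are closed under symmetric difference. A uniformly random exposed set therefore contains each element of $J_v(x)$ with probability $1/2$. So some exposed set has size at least $q/2$. By (10) and Lemma 2,
$$\begin{aligned}\mathbb E\,2^{mq/32}&\le2^t\,\mathbb E_0\,2^{(m/32+1)q}\\&\le2^t\sum_{S\subseteq[k]}2^{(m/16+2)|S|}\Pr\nolimits_0[S\text{ exposed}]\\&\le2^{3t/2}\sum_{S\subseteq[k]}2^{(3-m/16)|S|}=2^{3t/2}\big(1+8\cdot2^{-m/16}\big)^k.\end{aligned}$$
Since $8\log e<12$, this gives the first bound in (2). Jensen's inequality gives the second. □

*Proof of Corollary 1.* For the upper bound, run an optimal decision tree and read each queried block. For the lower bound, (2) and Markov's inequality show that the simulator exceeds $(48t+384+32\log(1/\eta))/m$ queries with probability at most $\eta$. Stop it at that point. For partial Boolean functions, take $\eta=1/15$ and use $\mathsf R_{2/5}=\Theta(\mathsf R_{1/3})$. □

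### B.5 Proof of Theorem 2

**Question (RQ2).** Why does stationarity force the learner to read many blocks?

**Answer.** We arrange that every approximate stationary point reveals most of $P$ weak correlations between public features and encoded labels.

*Step 1: the network.* A sample contains a block $\tau_b$, a classical vector $z\in\{-1,0,1\}^P$, a readout qubit with $X$-eigenvalue $s=\pm1$, and a dummy qubit $|0\rangle$. The circuit has three stages.

1. Apply to each gadget a fixed six-qubit unitary that conjugates $\gamma$ to $Z$ on its flag.
2. Apply one rotation about the product of $Z$ on all flags and the readout, so that the readout undergoes $R_Z(-b\pi/4)$.
3. For each $i$, apply $R_Z(z_i\theta_i)$ to the readout.

Each operation in the last stage uses one trainable $R_Z(\theta_i)$. It is conjugated by a CNOT from the sign bit of $z_i$ and by a controlled swap with the dummy when $z_i=0$.

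The circuit has at most $C_0(m+P)$ rotations for an absolute constant $C_0$. Take $m=\lfloor N/(2C_0)\rfloor$ and $c\le1/(2C_0)$. With $O=-X$ on the readout, the loss of a sample is
$$-s\cos(z\cdot\theta-b\pi/4)=-\tfrac{s}{\sqrt2}\big[\cos(z\cdot\theta)+b\sin(z\cdot\theta)\big].$$

*Step 2: the instances.* Let $\alpha=24\Delta/\sqrt P$ and $\mu\in\{\pm\alpha\}^P$. Then $\|\mu\|=24\Delta$ and $\|\mu\|_1\le0.06$. The state $\rho_\mu$ is an equal mixture of two sample types.

- In the first, $z$ is a uniform standard basis vector, $s=1$, and $b$ is uniform.
- In the second, $z\in\{\pm1\}^P$ and $s$ are independent and uniform, and $\mathbb E[b\mid z,s]=s\,\mu\cdot z$.

Put $F=2\sqrt2L$, and let $\mathbb E_z$ average over $\{\pm1\}^P$. Then
$$F(\theta)=-\frac1P\sum_i\cos\theta_i-\mathbb E_z[(\mu\cdot z)\sin(z\cdot\theta)],$$
$$\nabla F(\theta)=\frac{\sin\theta}{P}-H(\theta)\mu,\qquad H(\theta)=\mathbb E_z[zz^\top\cos(z\cdot\theta)],\tag{11}$$
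where $\sin\theta$ is taken entrywise. We use $\|H(\theta)\|\le1$ and $\mathbb E_z(v\cdot z)^4\le3\|v\|^4$.

On the ball $\|\theta\|\le1/2$, Hölder's inequality gives
$$\big\|\nabla^2F-\operatorname{diag}(\cos\theta_i)/P\big\|\le3\|\mu\|\|\theta\|\le0.09/P.$$
The eigenvalues of $\nabla^2F$ thus lie in $[0.78/P,\,1.09/P]$. Since $\|\nabla F(0)\|\le0.06/P$, the minimizer over the ball has norm below $0.08$ and is stationary. Every instance is therefore $2$-conditioned, with the same ball and the same $\ell$.

*Step 3: a solution reveals $\mu$.* Suppose $\|\nabla L(\theta)\|\le\Delta$ for some $\theta\in\mathbb R^P$. By (11), $\|\sin\theta\|\le27P\Delta<0.07$. So $\theta=\pi n+\zeta$ with $n\in\mathbb Z^P$ and $\|\zeta\|\le1/2$. Then $H(\theta)=\pm H(\zeta)$, and
$$\|I-H(\zeta)\|\le\tfrac12\sup_{\|v\|=1}\mathbb E_z[(v\cdot z)^2(\zeta\cdot z)^2]\le\tfrac32\|\zeta\|^2\le\tfrac38.$$
Hence $\hat\mu=H(\theta)^{-1}\sin\theta/P$, which is a function of $\theta$ alone, satisfies $\|\hat\mu-\mu\|\le6\Delta$. A gradient estimate $\hat g$ at zero gives the same guarantee through $\hat\mu=-2\sqrt2\,\hat g$.

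On success, at most $36\Delta^2/\alpha^2=P/16$ signs of $\hat\mu$ are wrong. The expected fraction of wrong signs is therefore at most $\frac25+\frac35\cdot\frac1{16}=\frac7{16}$.

We now use Assouad's argument. If the output distributions were within total variation $d$ whenever $\mu$ and $\mu'$ differ in one coordinate, then for uniform $\mu$ each sign would be wrong with probability at least $(1-d)/2$. Some such pair therefore has distance at least $1/8$. By Pinsker's inequality, its relative entropy is at least $1/32$.

*Step 4: lifting.* The types and the values of $z$ and $s$ in all $K$ samples have a distribution independent of $\mu$. Given them, the learner is a protocol of magic cost $t$ on the $K$ blocks. Replace it by the decision tree of Theorem 1.

The labels are conditionally independent. Their means under $\mu$ and $\mu'$ differ by at most $2\alpha$ and have magnitude at most $0.06$. Bounding relative entropy by $\chi^2$-divergence, each queried label contributes at most $4\alpha^2/(1-0.06^2)\le5\alpha^2$. The chain rule and (2) give
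$$\frac1{32}\le5\alpha^2\,\mathbb E\,q\le5\alpha^2\cdot\frac{48}{m}\big(t+8K2^{-m/16}\big).$$
Substituting $\alpha^2=576\Delta^2/P$ and $m\ge N/(4C_0)$ proves (3) for a small enough $c$. □

### B.6 Proof of Theorem 3(a)

**Question (RQ3).** How can all $P$ derivatives be measured with $O(N)$ T gates per copy?

**Answer.** All copies share one quantum register of parameter displacements, the *pointer*. We shape its state to limit measurement back-action, and apply each rotation to all copies together.

Let $K=\lceil C(P/\Delta^2+P^6+\log^3N)\rceil$ for a large constant $C$. Write
$$G_k=\partial_kO_\theta,\qquad G_v=\sum_kv_kG_k,\qquad \langle A\rangle=\operatorname{Tr}\rho A,\qquad g=\nabla L(\theta).$$
The parameter-shift identity $G_k=\frac12(O_{\theta+\pi e_k/2}-O_{\theta-\pi e_k/2})$ shows that all partial derivatives of $O_\theta$, of every order, have norm at most one.

*Step 1: a pilot estimate.* The matrix $\Sigma_{kl}=\langle G_kG_l\rangle$ is positive semidefinite with trace at most $P$. The real antisymmetric matrix $\Omega=i(\Sigma-\Sigma^\top)$ therefore has $\|\Omega\|_1\le2P$.

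Each entry of $\Omega$ combines four quantities $\operatorname{Im}\langle O_{\theta'}O_{\theta''}\rangle$. Hadamard tests estimate these with $O(N)$ rotations per copy, since only the Pauli $O$ needs a control. Using $O(P^2)$ copies per entry, and $O(P^4)$ in total, we obtain an antisymmetric $\hat\Omega$ with $\|\hat\Omega-\Omega\|_F\le1$ with probability at least $0.99$. Assume this event.

Choose an orthonormal basis $v_1,\dots,v_P$ that puts $\hat\Omega$ in real block form. Thus $\hat\Omega v_r=\pm\lambda_rv_{r'}$ for an involution $r\mapsto r'$, with $\lambda_{r'}=\lambda_r\ge0$ and $\sum_r\lambda_r=\|\hat\Omega\|_1\le3P$. Define widths $w_r=[K(1+\lambda_r)]^{-1/2}$. They satisfy
$$\sum_rw_r^{-2}\le4KP,\qquad\sum_r\lambda_r^2w_r^2\le3P/K.\tag{12}$$
We use displacements $\delta=\sum_ry_rv_r$ in the box $|y_r|\le w_r$. In this box, $\|\delta\|\le\sqrt{P/K}$ and $\|G_\delta\|\le\|\delta\|_1\le P/\sqrt K$.

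*Step 2: back-action.* Let $|\psi\rangle$ purify $\rho$, and set $\Psi(y)=(e^{i(G_\delta-g\cdot\delta)}|\psi\rangle)^{\otimes K}$. Differentiating the exponential gives
$$\|\partial_r\Psi\|^2=K\operatorname{Var}_\rho(A_r)+K^2\big(\langle A_r\rangle-g\cdot v_r\big)^2,\qquad A_r=\int_0^1e^{-iuG_\delta}G_{v_r}e^{iuG_\delta}\,du.$$
Since $\|G_{v_r}\|\le\sqrt P$, Taylor's theorem yields
$$\|A_r-G_{v_r}\|\le\frac{P^{3/2}}{\sqrt K},\qquad\Big\|A_r-G_{v_r}-\tfrac i2[G_{v_r},G_\delta]\Big\|\le\frac{P^{5/2}}K.$$
The commutator term has expectation $\frac12v_r^\top\Omega\delta$. Put $\epsilon_r=\|(\Omega-\hat\Omega)v_r\|$, so that $\sum_r\epsilon_r^2\le1$. Throughout the box,
$$\operatorname{Var}_\rho(A_r)\le2\langle G_{v_r}^2\rangle+\frac{2P^3}K,\qquad|\langle A_r\rangle-g\cdot v_r|\le\frac{\lambda_rw_r}2+\frac{\epsilon_r}2\sqrt{\frac PK}+\frac{P^{5/2}}K.$$
Let $B_r$ be the supremum of $\|\partial_r\Psi\|$ over the box. Using $\sum_r\langle G_{v_r}^2\rangle=\operatorname{Tr}\Sigma\le P$ and (12),
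$$\sum_rB_r^2=O(KP+P^6)=O(KP).\tag{13}$$

*Step 3: the measurement.* Let $M$ be the least power of two with $M\ge2\sqrt{KP}$, and put $h_r=2w_r/M$. A pointer value $a\in\{0,\dots,M-1\}^P$ represents $y_r=-w_r+a_rh_r$. Prepare the amplitudes
$$\phi(a)=\prod_r\sqrt{2/M}\,\sin(\pi a_r/M),$$
and apply $(e^{iG_\delta})^{\otimes K}$ controlled on the pointer.

Measure each pointer register in the Fourier basis. This returns an eigenvalue $e^{i\xi_r}$, with $\xi_r\in(-\pi,\pi]$, of the cyclic shift that replaces the amplitude at $a$ by the amplitude at $a+e_r$. Output
$$\hat g=\sum_r\frac{\xi_r}{Kh_r}\,v_r.$$

The target phase $\xi_r^*=Kh_r\,g\cdot v_r$ has magnitude at most one. Since $\phi$ vanishes at both $a_r=0$ and $a_r=M$, wrap-around adds no term, and
$$\mathbb E\,|e^{i\xi_r}-e^{i\xi_r^*}|^2=\sum_a\big\|\phi(a+e_r)\Psi(a+e_r)-\phi(a)\Psi(a)\big\|^2\le\Big(\frac\pi M+h_rB_r\Big)^2.$$
Here we used the triangle inequality and $\sum_a|\phi(a+e_r)-\phi(a)|^2=4\sin^2(\pi/2M)$.

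For $|u|\le\pi+1$ we have $|e^{iu}-1|\ge|u|/3$. So (12) and (13) give
$$\mathbb E\|\hat g-g\|^2\le\frac9{K^2}\sum_r\Big(\frac\pi{2w_r}+B_r\Big)^2=O(P/K).$$
For large $C$, the error is at most $\Delta$ with probability at least $0.99$.

*Step 4: implementing $e^{iG_\delta}$.* Let $\Lambda=e^{-i\pi O_\theta/4}$ and $W(\delta)=i\Lambda O_{\theta+\delta}\Lambda$. Then $W(0)=I$. Differentiating $O_\theta^2=I$ shows that $G_\delta$ anticommutes with $O_\theta$, so $\Lambda G_\delta\Lambda=G_\delta$. Hence
$$W(\delta)=I+iG_\delta+W_2(\delta)+O(\|\delta\|_1^3),$$
where $W_2$ is quadratic in $\delta$ and has norm at most $\|\delta\|_1^2/2$. Unitarity gives $W_2+W_2^\dagger=-G_\delta^2$. Therefore
$$W(-\delta/2)^\dagger W(\delta/2)=I+iG_\delta-\tfrac12G_\delta^2+O(\|\delta\|_1^3)=e^{iG_\delta}+O(\|\delta\|_1^3).$$
Over $K$ copies the operator error is $O(P^3/\sqrt K)$, which is below $0.01$ for large $C$. The left side consists of Cliffords and a constant number of calls to $U$ or $U^\dagger$ at the angles $\theta$ and $\theta\pm\delta/2$.

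*Step 5: T count.* Run all $K$ copies in lockstep. There are $O(N)$ rotation layers. After a Clifford change of basis, each layer is $R_Z(\varphi)^{\otimes K}$. It multiplies a basis string of Hamming weight $j$ by $e^{i\varphi(j-K/2)}$.

Computing and uncomputing $j$ takes $O(K)$ Toffoli gates (Gidney, 2018). The angle $\varphi$ is an affine function of the $P\log M$ pointer bits. The phase is thus a product of $O(P\log^2K)$ one- and two-qubit phase gates.

Preparing and Fourier transforming the pointer takes $O(PM)$ one- and two-qubit gates. Including the pilot, the number of gates that need approximate synthesis is
$$O(NP\log^2K+PM+NP^4)=O(NK^{2/3}),$$
where we used $P\le\min\{N,K^{1/6}\}$.

Synthesizing these gates to total error $0.01$ costs $O(\log(NK))=O(K^{1/3})$ T gates each (Ross & Selinger, 2016). The total is $O(NK)$ T gates and $O(K)$ copies. The success probability exceeds $0.9$. □

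### B.7 Proofs of Theorem 3(b) and Corollary 2

Let $\theta^*$ be the stationary point in the given ball, and put $\beta=1-1/\kappa$. Run gradient descent with step size $1/\ell$, projecting onto the ball after each step. A step with gradient error at most $d$ satisfies
$$\ell\|\theta_{\rm new}-\theta^*\|\le\beta\,\ell\|\theta-\theta^*\|+d.$$
Initially $\ell\|\theta-\theta^*\|\le\kappa\|\nabla L(\theta)\|\le\kappa\sqrt P$. Take $R=O(\log(P/\Delta))$ steps, so that $\beta^R\kappa\sqrt P\le\Delta/2$.

At the step that is followed by $r$ further steps, request accuracy
$$d_r=\tfrac12(1-\sqrt\beta)\,\beta^{-r/2}\Delta.$$
Then $\sum_r\beta^rd_r\le\Delta/2$. The final iterate satisfies $\|\nabla L(\theta)\|\le\ell\|\theta-\theta^*\|\le\Delta$.

To control failures, run the estimator of Appendix B.6 $O(\log(r+2))$ times at accuracy $d_r/3$. Keep an estimate that lies within $2d_r/3$ of more than half of the estimates. It is accurate to $d_r$ except with probability $1/(10(r+1)^2)$, and these probabilities sum to less than $1/3$. The number of copies is
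$$\sum_{r<R}O(\log(r+2))\Big(\frac{\beta^rP}{\Delta^2}+P^6+\log^3N\Big)=O\Big(\frac P{\Delta^2}+(P^6+\log^3N)R^2\Big).$$
The T count is $O(N)$ times this number. □

*Proof of Corollary 2.* For the stated $\Delta$, we have $P^6+\log^3N=O(P\Delta^{-5/3})$ and $\log^2(P/\Delta)=O(\Delta^{-1/3})$. Theorem 3 therefore uses $O(NP/\Delta^2)$ T gates and $O(P/\Delta^2)$ copies, which is within the allowance for large $N$.

Conversely, substituting $K\le2^{cN}P/\Delta^2$ in (3) gives $t\ge(cN-8)P/\Delta^2$. This is $\Omega(NP/\Delta^2)$ for large $N$. □
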